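\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large\bf A short proof of asymptotic normality for\\
outlier-robust regression with $\boldsymbol{\ell_1}$-norm penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper revisits inference in linear regression when a vanishing
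fraction of the sample is arbitrarily contaminated. \citet{beyhum2019} showed
that a square-root lasso with one penalized intercept per observation has the
limiting distribution of OLS on clean data, and that its residuals estimate the
error variance consistently. We give a short, self-contained proof of this
theorem. The largest error on the intercepts satisfies one linear inequality,
which yields both conclusions. No compatibility constant, prediction bound or
separate analysis of the variance estimator is needed. A variant of the argument
gives the accompanying rate of convergence, whose hypothesis we correct.
\end{abstract}

\section{Introduction}

We study a sample of $n$ i.i.d.\ pairs $(y_i,x_i)\in\mathbb{R}\times\mathbb{R}^K$
generated by
\begin{equation}\label{model}
y_i=x_i^\top\beta+\alpha_i+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here $\epsilon_i$ is a homoscedastic error, and observation $i$ is an outlier when
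$\alpha_i\neq0$. This happens with a probability $p$ that tends to $0$. Nothing is
assumed about the size of $\alpha_i$ or about its dependence on $(x_i,\epsilon_i)$.

\citet{beyhum2019} estimates $(\beta,\alpha)$ by a square-root lasso in which only
$\alpha$ is penalized. His main result, Theorem~2.3, says that the usual OLS tests
and confidence sets are asymptotically valid for this estimator if $p$ is small
enough.\footnote{All theorem numbers and comments on hypotheses refer to the arXiv
version of June 2019.} The original proof places the error $\Delta=\ha-\alpha$ in
the usual lasso cone and then needs three further arguments. It bounds a
compatibility constant from below (Lemma~B.1). It expands a difference of squared
losses to obtain a quadratic inequality for the prediction error, which is
converted into an $\ell_1$ bound (Appendix~B.2). Finally, it treats the variance
estimator term by term (Appendix~C).

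This paper replaces all three by one triangle inequality. The error on $\alpha_i$
is the sum of three terms: an OLS residual on clean data, a residual of the
estimator, and a difference of fitted values. The first is bounded by the choice
of the penalty and the second by the first-order condition. The third is a small
multiple of $\norm{\Delta}_\infty$. This gives a linear inequality for
$\norm{\Delta}_\infty$, whose solution controls the coefficients and the variance
estimator at once. Appendix~\ref{app:main} contains this argument, and a few lines
of Section~\ref{sec:results} deduce the theorem from it.
Appendix~\ref{app:rate} is a complement on rates of convergence and is not used
for the main theorem.

\textbf{Related literature.} Our argument has two sources in the lasso literature.
The first is the cone inequality, for which see \citet{bickel2009} and, for the
square-root lasso, \citet{belloni2011}. Step~1 of our proof is this standard
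computation, which also appears in \citet{beyhum2019}. The second is the analysis
of the sup-norm error under mutual coherence. The triangle inequality of our
Step~2 is the analogue of inequality (12) in \citet{lounici2008}, who goes on to
bound its $\ell_1$ term through a restricted eigenvalue and a prediction bound.
\citet{massias2020} carry that approach over to the square-root lasso. They control
the residual norm by assuming a bound on the $\ell_1$-norm of the signal, which
here would rule out large outliers. Comparing the $\ell_1$-norm with the sup-norm
on the cone is also known, from \citet{ye2010} and \citet{gautier2011}. Our
contribution is to bound both the $\ell_1$ term and the unknown residual scale by
the sup-norm error, so that the inequality closes for outliers of any size.

In robust regression, $\ell_1$-penalized intercepts are known to produce Huber's
loss; see \citet{she2011}. \citet{fan2012} prove asymptotic normality when the
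squared loss is used, so that no scale is estimated, with deterministic
intercepts and errors independent of the regressors. \citet{beyhum2020} treats
high-dimensional controls with a two-step estimator and an extended restricted
eigenvalue. We know of no earlier proof of the theorem studied here that avoids a
compatibility or restricted eigenvalue bound.

\textbf{Notations.} The norms $\norm{\cdot}_1$, $\norm{\cdot}_2$ and
$\norm{\cdot}_\infty$ are taken entrywise, $\norm{\cdot}_{\op}$ is the operator
norm, and $\norm{\cdot}_0$ counts non-zero entries. The vectors $y$, $\alpha$ and
$\epsilon$ stack the $n$ observations, and $X$ has rows $x_i^\top$. We write $P_X$
for the orthogonal projector onto the column space of $X$, and set $M_X=I_n-P_X$
and $\hS=X^\top X/n$. The abbreviation w.p.a.\ $1$ stands for ``with probability
approaching $1$''.

\section{Low-dimensional linear regression}

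\subsection{Framework}

The setting is that of \citet{beyhum2019}. For each $n$, the triples
$(x_i,\epsilon_i,\alpha_i)$ are i.i.d. The dimension $K$ and the law of
$(x_i,\epsilon_i)$ are fixed, while $p=\mathbb{P}(\alpha_i\ne0)\to0$. The matrix
$\Sigma=\mathbb{E}[x_ix_i^\top]$ is finite and positive definite. The errors are
centered, with $\mathbb{E}[x_i\epsilon_i]=0$ and
$\mathbb{E}[\epsilon_i^2\mid x_i]=\sigma^2\in(0,\infty)$.\footnote{This is the
conditional homoscedasticity assumed in the original, where it is misprinted as
$\mathrm{var}[\epsilon_i^2\mid x_i]=\sigma^2$.}

Our benchmark is the infeasible OLS regression of $y-\alpha$ on $X$. Its
coefficients, residuals and residual scale are
\[
\tb=\beta+\hS^{-1}X^\top\epsilon/n,\qquad e=M_X\epsilon,\qquad
\ts=\norm{e}_2/\sqrt n .
\]
Since $\ts^2=\norm{\epsilon}_2^2/n-(\tb-\beta)^\top\hS(\tb-\beta)$, the law of
large numbers and the central limit theorem give
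\begin{equation}\label{ols}
\hS\xrightarrow{\mathbb{P}}\Sigma,\qquad
\sqrt n(\tb-\beta)\xrightarrow{d}\mathcal{N}(0,\sigma^2\Sigma^{-1}),\qquad
\ts\xrightarrow{\mathbb{P}}\sigma .
\end{equation}
In particular, $X$ has rank $K$ and $\ts>0$ w.p.a.\ $1$, and we work on this event
throughout. The number of outliers $s=\norm{\alpha}_0$ has mean $np$, so
$s=O_P(np)$ by Markov's inequality.

\subsection{Estimation procedure}

Given a penalty level $\lambda>0$, take any solution
\begin{equation}\label{est}
(\hb,\ha)\in\argmin_{b\in\mathbb{R}^K,\ a\in\mathbb{R}^n}\
\frac{1}{\sqrt n}\norm{y-Xb-a}_2+\frac{\lambda}{n}\norm{a}_1 .
\end{equation}
Put $r=y-X\hb-\ha$, $\hs=\norm{r}_2/\sqrt n$ and $\Delta=\ha-\alpha$. As $b$ is not
penalized, $\hb$ is obtained by regressing $y-\ha$ on $X$. Hence
\begin{equation}\label{identity}
X(\hb-\tb)=-P_X\Delta,\qquad \Delta=e-r+P_X\Delta .
\end{equation}

\subsection{Assumptions and results}\label{sec:results}

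The penalty obeys Assumption~2.1 of \citet{beyhum2019}, which in our notation
reads as follows.

\begin{assumption}\label{pen}
The inequality $\norm{e}_\infty\le\lambda\ts/2$ holds w.p.a.\ $1$.
\end{assumption}

The distance between the estimator and the benchmark is governed by the single
number
\[
\eta=s\lambda\sqrt h,\qquad\text{where } h=\norm{P_X}_\infty
\text{ is the largest leverage.}
\]

\begin{lemma}\label{key}
If $\norm{e}_\infty\le\lambda\ts/2$ and $\eta\le1/4$, then
\[
\norm{\Delta}_\infty\le2\lambda\ts,\qquad
\norm{X(\hb-\tb)}_2\le8\eta\ts,\qquad
|\hs-\ts|\le4\eta^2\ts .
\]
\end{lemma}

Appendix~\ref{app:main} proves this deterministic statement. The main theorem
follows directly.

\begin{theorem}[\citealp{beyhum2019}, Theorem 2.3]\label{main}
If Assumption~\ref{pen} holds and $\sqrt n\,p\lambda\norm{X}_\infty=o_P(1)$, then
\[
\sqrt n(\hb-\beta)\xrightarrow{d}\mathcal{N}(0,\sigma^2\Sigma^{-1}),\qquad
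\hs^2\xrightarrow{\mathbb{P}}\sigma^2,\qquad
\hS\xrightarrow{\mathbb{P}}\Sigma .
\]
\end{theorem}

\noindent{\bf Proof.} The entries of $P_X$ are $x_i^\top\hS^{-1}x_j/n$, so
$h\le K\norm{\hS^{-1}}_{\op}\norm{X}_\infty^2/n$. Together with $s=O_P(np)$, this
gives $\eta=O_P(\sqrt n\,p\lambda\norm{X}_\infty)=o_P(1)$. Thus Lemma~\ref{key}
applies w.p.a.\ $1$, and
\[
\sqrt n\,\norm{\hb-\tb}_2\le\norm{\hS^{-1}}_{\op}^{1/2}\,\norm{X(\hb-\tb)}_2=o_P(1),
\qquad \hs-\ts=o_P(1).
\]
Now use \eqref{ols} and Slutsky's lemma. \hfill$\Box$

\medskip
The original statement also lists the condition
\begin{equation}\label{extra}
p\max\Big(\lambda,\sqrt{\norm{X}_\infty}\Big)=o_P(1),
\end{equation}
which we did not use. Lemma~2.2 and Theorem~2.2 of \citet{beyhum2019} state rates
of convergence under Assumption~\ref{pen} and \eqref{extra} alone. These hypotheses
are not sufficient: in Appendix~\ref{app:counter} both hold, $p\lambda^2=9$, and
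$\hb$ diverges. The stated rates are valid once $p\lambda^2$ vanishes, and they
then require no condition on $\norm{X}_\infty$.

\begin{theorem}\label{rate}
If Assumption~\ref{pen} holds and $p\lambda^2=o_P(1)$, then
\[
\frac1n\norm{\ha-\alpha}_1=O_P(p\lambda),\qquad
\hb-\beta=O_P\Big(\max\Big(\frac1{\sqrt n},\,p\lambda\norm{X}_\infty\Big)\Big).
\]
\end{theorem}

Appendix~\ref{app:rateproof} obtains this by repeating the proof of Lemma~\ref{key}
with the $s$ largest errors in place of the largest one.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{key}}\label{app:main}

Let $m=\norm{\Delta}_\infty$.

\medskip\noindent{\bf Step 1: $m$ controls $\norm{\Delta}_1$ and $\hs$.} We claim that
\begin{equation}\label{chain}
-\tfrac12\norm{\Delta}_1\ \le\ \frac n\lambda(\hs-\ts)\ \le\
\norm{\alpha}_1-\norm{\ha}_1\ \le\ 2sm-\norm{\Delta}_1 .
\end{equation}
The first inequality follows from Cauchy--Schwarz, \eqref{identity} and $P_Xe=0$:
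\[
n\ts\hs\ \ge\ e^\top r\ =\ n\ts^2-e^\top\Delta\ \ge\
n\ts^2-\tfrac12\lambda\ts\norm{\Delta}_1 .
\]
The second compares the objective in \eqref{est} at $(\hb,\ha)$ and at
$(\tb,\alpha)$. The third holds because $|\alpha_i|-|\ha_i|+|\Delta_i|$ is zero
when $\alpha_i=0$ and is at most $2|\Delta_i|$ for the other $s$ indices. The two
ends of \eqref{chain} give the first bound below. Both ends then lie in
$[-2sm,2sm]$, which gives the second:
\begin{equation}\label{control}
\norm{\Delta}_1\le4sm,\qquad |\hs-\ts|\le\frac{2s\lambda}{n}\,m .
\end{equation}

\medskip\noindent{\bf Step 2: a linear inequality for $m$.} If $r\neq0$, the
derivative of the loss in \eqref{est} with respect to $a_i$ equals $-r_i/(n\hs)$
at the minimizer, while the penalty is $(\lambda/n)$-Lipschitz in $a_i$. Hence
$\norm{r}_\infty\le\lambda\hs$, which is also true if $r=0$. Take sup-norms in
$\Delta=e-r+P_X\Delta$ and use \eqref{control}:
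\begin{equation}\label{loop}
m\ \le\ \tfrac12\lambda\ts+\lambda\hs+h\norm{\Delta}_1\ \le\
\tfrac32\lambda\ts+\Big(\frac{2s\lambda^2}{n}+4sh\Big)m .
\end{equation}
We have $s\le s^2$, $h\ge\operatorname{tr}(P_X)/n\ge1/n$ and
$\lambda\ge2\norm{e}_\infty/\ts\ge2$. Thus $s\lambda^2/n\le\eta^2$ and
$4sh\le\eta^2$. The factor in parentheses is therefore at most $3\eta^2\le1/4$, so
$m\le2\lambda\ts$. Inserting this in \eqref{control} yields
$|\hs-\ts|\le4\eta^2\ts$ and, by \eqref{identity},
\[
\norm{X(\hb-\tb)}_2=(\Delta^\top P_X\Delta)^{1/2}\le\sqrt h\,\norm{\Delta}_1
\le8\eta\ts . \tag*{$\Box$}
\]

\section{Rate of convergence}\label{app:rate}

\subsection{Proof of Theorem \ref{rate}}\label{app:rateproof}

Work on the event of Assumption~\ref{pen}. Neither \eqref{control} nor the bound
$\norm{r}_\infty\le\lambda\hs$ used the condition on $\eta$. Following a familiar
device \citep{candes2007}, let $S$ index the $s$ largest $|\Delta_i|$, and put
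$H=\sum_{i\in S}(P_X)_{ii}$. For every $R>0$,
\[
H\le\norm{\hS^{-1}}_{\op}\Big(\frac{Rs}{n}
+\frac1n\sum_{i=1}^n\norm{x_i}_2^2\,\mathbf{1}\{\norm{x_i}_2^2>R\}\Big).
\]
The term in parentheses has mean
$Rp+\mathbb{E}[\norm{x_1}_2^2\,\mathbf{1}\{\norm{x_1}_2^2>R\}]$, which vanishes as
$n\to\infty$ and then $R\to\infty$. Hence $H=o_P(1)$.

If $s=0$, then $\Delta=0$ by \eqref{control}. Otherwise, redefine
$m=(s^{-1}\sum_{i\in S}\Delta_i^2)^{1/2}$. Step~1 used only that
$\sum_{i:\alpha_i\ne0}|\Delta_i|\le sm$. This is still true by Cauchy--Schwarz, so
\eqref{control} holds for the new $m$. As $|\Delta_i|\le m$ outside $S$,
\[
\norm{\Delta}_2^2\le sm^2+m\norm{\Delta}_1\le5sm^2 .
\]
Row $i$ of $P_X$ has squared norm $(P_X)_{ii}$, so
$\sum_{i\in S}(P_X\Delta)_i^2\le5Hsm^2$. Taking root mean squares over $S$ in
$\Delta=e-r+P_X\Delta$, we obtain in place of \eqref{loop}
\[
m\le\tfrac32\lambda\ts+\Big(\frac{2s\lambda^2}{n}+\sqrt{5H}\Big)m .
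\]
The factor in parentheses is $o_P(1)$, because $s\lambda^2/n=O_P(p\lambda^2)$.
When it is at most $1/4$, we get $m\le2\lambda\ts$. Thus
$\norm{\Delta}_1\le8s\lambda\ts$ w.p.a.\ $1$, which proves the first claim. The
second follows from \eqref{ols} and
\[
\norm{\hb-\tb}_2=\norm{\hS^{-1}X^\top\Delta/n}_2
\le\sqrt K\,\norm{\hS^{-1}}_{\op}\norm{X}_\infty\norm{\Delta}_1/n . \tag*{$\Box$}
\]

\subsection{Proof that condition (\ref{extra}) does not give these rates}
\label{app:counter}

The example uses the classical breakdown of a jointly estimated scale
\citep{huber1981}. Let $K=1$, $x_i=1$, $\beta=0$ and
$\epsilon_i\sim\mathcal{N}(0,1)$. Let $\alpha_i=n$ with probability $p=1/\log n$
and $\alpha_i=0$ otherwise, and take $\lambda=3\sqrt{\log n}$. Then \eqref{extra}
holds. So does Assumption~\ref{pen}: the Gaussian tail bound gives
$\norm{\epsilon}_\infty\le1.45\sqrt{\log n}$ w.p.a.\ $1$, while the sample mean
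$\bar\epsilon$ tends to $0$ and $\ts$ tends to $1$ in probability.

Put $z=M_Xy$ and $\rho=\norm{z}_2/\sqrt n$. Since $z_i=\alpha_i-s+e_i$ and
$s/(np)\xrightarrow{\mathbb{P}}1$,
\[
\norm{z}_\infty\le n\,(1+o_P(1)),\qquad
\lambda\rho=\lambda n\sqrt p\,(1+o_P(1))=3n\,(1+o_P(1)).
\]
Thus $\norm{z}_\infty<\lambda\rho$ w.p.a.\ $1$. On this event, for every $b$ and
every $a\ne0$,
\[
\frac1{\sqrt n}\norm{y-Xb-a}_2\ \ge\ \frac{z^\top(y-Xb-a)}{n\rho}
\ =\ \rho-\frac{z^\top a}{n\rho}\ >\ \rho-\frac\lambda n\norm{a}_1 .
\]
The objective in \eqref{est} equals $\rho$ at $(\bar y,0)$, so $\ha=0$ and
$\hb=\bar y$. Hence $\norm{\ha-\alpha}_1/n=s$ and $\hb-\beta=s+\bar\epsilon$ both
diverge in probability, although $p\lambda\norm{X}_\infty=p\lambda\to0$.
\hfill$\Box$

\end{document}
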